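# Clustering on Dynamic Graphs with Hidden Turnover Rates: Exact Statistical and Low-Degree Thresholds for Two Communities

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering in a sparse dynamic graph whose nodes change community at different rates, when the rate of each node is hidden. The model has two symmetric communities, bounded expected degree, finitely many turnover classes, and known global parameters. Let $s$ be the signal-to-noise ratio of one snapshot, and let $\eta,\eta'$ be the one-step label correlations of two independent random nodes. We prove that the information-theoretic threshold for weak recovery is $s\,\mathbb E\frac{1+\eta^2}{1-\eta^2}=1$. It is the same as when all rates are revealed, and above it a constant number of snapshots suffices. A second threshold, $s\,\mathbb E\frac{1+\eta\eta'}{1-\eta\eta'}=1$, requires strictly more signal whenever the rates are not all equal. Above it, a polynomial-time algorithm succeeds with a constant number of snapshots. Below it, on $n$ nodes, all polynomials of degree at most $cn$ fail, even with $cn$ snapshots. Finally, with $Cn$ snapshots a polynomial-time algorithm learns a decay rate for each node and succeeds at any fixed signal above the first threshold. Thus, between the thresholds, a bounded history contains enough information, while low-degree estimators need a history proportional to the size of the graph.

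***Keywords—*** Dynamic Graphs, Stochastic Block Model, Decay Rates, Low-Degree Polynomials

## 1 Introduction

An old edge in an evolving network says something about present communities only if its endpoints have stayed where they were. Clustering methods for dynamic graphs therefore discount the past with a *decay rate*. In most networks, however, some nodes stay for a long time and others move often, so the right discount differs from node to node.

Yao and Joe-Wong (2021) proposed giving each cluster its own decay rate, matched to its turnover. They also pointed out a circularity. Choosing the decay rate of a node requires knowing its cluster, and finding the clusters requires good decay rates. Their TRNNGCN architecture alternates between the two tasks. This leaves a basic question: what does it cost not to know which nodes are the stable ones, and how much history removes that cost?

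We answer this question in a model that isolates it. There are two communities, and each contains nodes of several turnover classes. A single snapshot carries no information about the class of any node. Let $s$ be the signal-to-noise ratio of a snapshot. Let $\eta=1-2\varepsilon$, where $\varepsilon$ is the change probability of a random node, and let $\eta'$ be an independent copy. Define

$$
\kappa_{\rm stat}=\mathbb E\,\frac{1+\eta^2}{1-\eta^2},\qquad
\kappa_{\rm alg}=\mathbb E\,\frac{1+\eta\eta'}{1-\eta\eta'} .
$$

Any heterogeneity makes $\kappa_{\rm stat}>\kappa_{\rm alg}$. For fixed and known model parameters, we make the following contributions:

- A **polynomial-time algorithm** that achieves weak recovery from a constant number of snapshots when $s\kappa_{\rm alg}>1$ (Theorem 1).
- The **exact statistical threshold** $s\kappa_{\rm stat}=1$. Hiding the turnover rates does not move it (Theorem 2).
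- A **low-degree lower bound that is linear in both degree and history**. When $s\kappa_{\rm alg}<1$, polynomials of degree at most $cn$ in at most $cn$ snapshots have correlation $O(n^{-1/2})$ with the relative label of two nodes (Theorem 3). This is our main technical result.
- An **algorithm that learns the decay rates** from $Cn$ snapshots and achieves weak recovery in polynomial time whenever $s\kappa_{\rm stat}>1$ (Theorem 4).

The table summarizes these results for $T$ snapshots. The constants $T_0,c,C$ depend on the model parameters.

| Signal | $T_0\le T\le cn$ | $T\ge Cn$ |
|---|---|---|
| $s<1/\kappa_{\rm stat}$ | impossible | impossible |
| $1/\kappa_{\rm stat}<s<1/\kappa_{\rm alg}$ | possible, but degree $\le cn$ fails | polynomial time |
| $s>1/\kappa_{\rm alg}$ | polynomial time | polynomial time |

Theorem 3 is an unconditional statement about polynomials. Such bounds are a standard form of evidence for computational hardness, but they do not rule out all efficient algorithms.

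## 2 Related Work

**Decay-based clustering.** Pensky and Zhang (2019), Keriven and Vaiter (2022), Yao and Joe-Wong (2021), and Lin and Lei (2024) bound the error of spectral methods applied to time-smoothed data. These works give sufficient conditions for consistency. Our model is a network version of the mover–stayer model of Blumen, Kogan, and McCarthy (1955).

**Detectability thresholds.** For two static communities the threshold is $s=1$, and it is reached efficiently (Massoulié 2014; Mossel, Neeman, and Sly 2015, 2018). For a common turnover rate, Ghasemian et al. (2016) predicted the threshold $s\frac{1+\eta^2}{1-\eta^2}=1$, and Dall'Amico, Couillet, and Tremblay (2020) studied its finite-horizon form. Both of our thresholds reduce to this value when there is one class. Yang, Lin, and Sen (2024) compute the mutual information of multi-view and dynamic models at large degree. Gong, Huang, and Li (2026) obtain sharp thresholds for sparse multilayer models with correlated labels.

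**Computational gaps.** Static symmetric block models are believed to have a hard phase when there are sufficiently many communities (Banks et al. 2016; Abbe and Sandon 2018). Lei, Zhang, and Zhu (2024) find a gap in multilayer models with fixed memberships, caused by unknown layer connectivity. Our gap appears with two symmetric communities and known connectivity, and both of its ends are explicit at every average degree.

Low-degree estimation bounds were introduced by Schramm and Wein (2022). The closest result to Theorem 3 is that of Sohn and Wein (2025), who reach the sharp threshold in static block models for degree $n^\delta$, with a constant $\delta>0$. We use their duality principle. We construct the dual certificate differently, by resampling nodes and time intervals, and this allows both degree and history to be linear in $n$.

Our algorithm adapts the self-avoiding-walk estimator of Hopkins and Steurer (2017). Our impossibility proof follows Mossel, Neeman, and Sly (2015) and Evans et al. (2000).

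## 3 Model

### 3.1 Dynamic Stochastic Block Model with Turnover Classes

Fix $d>0$, $\theta\in(0,1)$, a positive probability vector $(\pi_1,\dots,\pi_K)$, and distinct change probabilities $\varepsilon_1,\dots,\varepsilon_K\in(0,\frac12)$. Put

$$
p=d/n,\qquad s=d\theta^2,\qquad \eta_k=1-2\varepsilon_k,
$$

and let $\eta_-$ and $\eta_+$ be the smallest and largest $\eta_k$.

The $n$ nodes evolve independently. Node $i$ has a hidden *class* $z_i\sim\pi$ and community labels $\sigma_i(t)\in\{\pm1\}$ for $1\le t\le T$. Its first label is uniform, and at each step the label flips with probability $\varepsilon_{z_i}$.

A *slot* is a pair of nodes together with a time, $e=(\{i,j\},t)$. Write

$$
x_e=\sigma_i(t)\sigma_j(t),\qquad w_e=1+\theta x_e .
$$

Given the classes and labels, the edge indicators $A_e=A_t(i,j)$ are independent with law $\mathrm{Ber}(pw_e)$. We observe the snapshots $A=(A_1,\dots,A_T)$.

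In the model of Yao and Joe-Wong, the change probability is determined by the community. At stationarity, unequal rates then produce unequal community sizes, so degrees already carry information about the rates. Separating class from community removes this shortcut.

The parameters $d,\theta,\pi,\varepsilon$ are known and fixed as $n\to\infty$, while $T$ may depend on $n$. The letters $c,C$ denote positive constants that do not depend on $n$ or $T$.

The autocorrelation of a node of unknown class is $r(u)=\sum_k\pi_k\eta_k^{|u|}$. Summing geometric series gives

$$
\kappa_{\rm alg}=\sum_{u\in\mathbb Z}r(u)^2,\qquad
\kappa_{\rm stat}=\sum_{u\in\mathbb Z}\sum_k\pi_k\eta_k^{2|u|}
=\kappa_{\rm alg}+2\sum_{u\ge1}\operatorname{Var}(\eta^u).
$$

Hence $\kappa_{\rm stat}>\kappa_{\rm alg}$ for every $K\ge2$. If 10% of the nodes have $\varepsilon=0.001$ and the others have $\varepsilon=0.2$, then $\kappa_{\rm stat}\approx51.9$ and $\kappa_{\rm alg}\approx7.4$. The ratio is unbounded: fix $\varepsilon_2$ and let $\varepsilon_1=\pi_1^2\to0$.

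### 3.2 Recovery Requirements

**Definition 1 (Weak Recovery).** A possibly randomized estimate $\hat\sigma\in\{\pm1\}^n$ achieves weak recovery if

$$
\liminf_{n\to\infty}\ \frac1n\,\mathbb E\,|\langle\hat\sigma,\sigma(T)\rangle|>0 .
$$

Let $x_*=\sigma_1(T)\sigma_2(T)$, which records whether two given nodes currently share a community.

**Definition 2 (Low-Degree Correlation).**

$$
\mathrm{Corr}_D=\sup_{\deg f\le D}\frac{\mathbb E[f(A)\,x_*]}{\sqrt{\mathbb E f(A)^2}},
$$

where $f$ ranges over real polynomials in the entries of all $T$ snapshots with $\mathbb Ef(A)^2>0$.

## 4 Clustering with Decay Rates

### 4.1 Decay Along Paths

Two edges that meet at a node are informative together only if the node kept its label between them. We therefore apply the decay to the time *between consecutive edges*.

Fix a window consisting of the last $L$ times, and give each node $i$ a symmetric $L\times L$ weight matrix $W_i$. A *path* $P$ from $u$ to $v$ consists of distinct nodes $u=i_0,\dots,i_\ell=v$ and slots $e_j=(\{i_{j-1},i_j\},t_j)$ with times in the window. Define

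$$
X_P=\prod_{j=1}^{\ell}\frac{A_{e_j}-p}{p\theta}\ \prod_{j=1}^{\ell-1}W_{i_j}(t_j,t_{j+1}),
\qquad Y_{uv}=\sum_{P}X_P . \tag{1}
$$

If the classes were known, we would take $W_i(t,t')=\eta_{z_i}^{|t-t'|}$, which gives node $i$ the decay rate $2\varepsilon_{z_i}$. Without them we use the mixture $W_i(t,t')=r(t-t')$.

**Theorem 1 (Efficient Recovery).** *If $s\kappa_{\rm alg}>1$, there is a constant $L$ such that, for every $T\ge L$, a randomized polynomial-time algorithm achieves weak recovery from the last $L$ snapshots. Moreover, $\mathrm{Corr}_D\ge c$ for some $D=O(\log n)$ and all large $n$.*

All proofs are in the appendices.

### 4.2 The Statistical Threshold

**Theorem 2 (Statistical Threshold).**

*(a) If $s\kappa_{\rm stat}>1$, there is a constant $T_0$ such that weak recovery is possible for every $T\ge T_0$, without knowledge of the classes.*

*(b) If $s\kappa_{\rm stat}<1$, weak recovery is impossible for every sequence $T=T(n)$, even if all classes are revealed.*

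The reason for (a) is that the classes have entropy at most $n\log K$. An observer who knows them therefore cannot predict new edges much better than one who does not, except during a bounded number of snapshots.

### 4.3 The Low-Degree Threshold

**Theorem 3 (Low-Degree Lower Bound).** *If $s\kappa_{\rm alg}<1$, there are constants $c,C>0$ such that, for all large $n$, all $T\le cn$ and all $D\le cn$,*

$$
\mathrm{Corr}_D^2\le C/n .
$$

The proof expands $x_*$ over subgraphs. A path of length $b$ between nodes 1 and 2 contributes at most a constant times $(s\kappa_{\rm alg})^b/n$. A polynomial can learn about the class of a node on this path through a cycle attached to that node. The cycle can occur at any time, so it carries a factor of order $T/n$. Every other way of adding a cycle carries a factor of order at most $D/n$. The expansion converges when both factors are small.

## 5 Learning the Decay Rates

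The factor $T/n$ suggests using the shortest cycles, namely contacts repeated in consecutive snapshots. Stable nodes have slightly more of these, and each node has one about once every $n$ steps, up to a constant factor.

**Algorithm 1.** The parameters are integers $B$ and $L$.

1. For each node $i$, compute $S_i=\sum_{t=1}^{Bn}\sum_{j\ne i}A_{2t-1}(i,j)A_{2t}(i,j)$.
2. Let $\hat z_i$ be the class $k$ for which $Bd^2(1+\theta^2r(1)\eta_k)$ is closest to $S_i$.
3. Set $W_i(t,t')=\eta_{\hat z_i}^{|t-t'|}$. Approximate and round (1) on the last $L$ snapshots, as in Appendix A.

**Theorem 4 (Recovery from a Linear History).** *If $s\kappa_{\rm stat}>1$, there are constants $B,L,C$ such that, for every $T\ge Cn$, Algorithm 1 achieves weak recovery in time polynomial in $n$.*

The gap does not depend on the classes being permanent.

**Proposition 5 (Slowly Changing Classes).** *Suppose $s\kappa_{\rm alg}<1<s\kappa_{\rm stat}$. Modify the model so that, at each step, each node independently redraws its class from $\pi$ with probability $\zeta$. For every sufficiently small fixed $\zeta>0$, the conclusions of Theorems 2(a) and 3 still hold.*

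## 6 Conclusion

In this two-community model, the circularity between decay rates and clusters has no effect on the statistical threshold. For low-degree estimators with a history that is long but $o(n)$, it multiplies the required signal by exactly $\kappa_{\rm stat}/\kappa_{\rm alg}$. A sufficiently long linear history removes the loss in polynomial time. Old edges thus have a use that a decay rate does not capture: long after they stop being informative about a node's community, they still reveal how quickly that node moves.

We have not treated equality at either threshold, unknown global parameters, or more than two communities. It would also be interesting to find the efficient threshold as a function of $T/n$.

## A Proof of Theorem 1

We prove a lemma that also covers known and estimated classes. Here $\odot$ is the entrywise product and $\|\cdot\|$ is the spectral norm.

**Lemma 1.** *Fix $L$ and $c_0,\rho\in(0,1)$. Suppose the label trajectories on the window are independent across nodes, every label has mean zero, and $R_i(t,t'):=\mathbb E\,\sigma_i(t)\sigma_i(t')\ge c_0$. Let the $W_i$ be deterministic symmetric matrices with entries in $[c_0,1]$. Suppose that*

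$$
M=\frac1n\sum_iW_i\odot R_i\quad\text{and}\quad N=\frac1n\sum_iW_i\odot W_i
\quad\text{satisfy}\quad \|N\|\le\rho s\|M\|^2. \tag{2}
$$

*Let $\ell=\lceil\log n/\log(1/\rho)\rceil$ and $m=n^{\ell-1}\|M\|^\ell$. For large $n$ and all $u\ne v$,*

$$
\mathbb E[Y_{uv}\sigma_u(T)\sigma_v(T)]\ge cm,\qquad
\sum_{P,P'}|\mathbb E X_PX_{P'}|\le Cm^2. \tag{3}
$$

*A randomized polynomial-time algorithm, given the $W_i$, finds $\hat\sigma$ with $\mathbb E|\langle\hat\sigma,\sigma(T)\rangle|\ge cn$. The constants depend only on $d,\theta,L,c_0,\rho$.*

*Proof.* Both $\|M\|$ and $\|N\|$ lie in $[c_0^2,L]$. For $\phi_e=(A_e-p)/(p\theta)$ we have

$$
\mathbb E[\phi_e\mid\sigma]=x_e,\qquad
\mathbb E[\phi_e^2\mid\sigma]=\frac ns\big(1-p+(1-2p)\theta x_e\big). \tag{4}
$$

**First moment.** The path $P$ contributes

$$
R_u(T,t_1)\,R_v(t_\ell,T)\prod_{j=1}^{\ell-1}(W_{i_j}\odot R_{i_j})(t_j,t_{j+1}).
$$

Choose the interior nodes one at a time. At most $\ell$ nodes are forbidden at each step, so the $j$-th sum is at least $nM(t_j,t_{j+1})-\ell$. Summing over times gives at least $c_0^2(1-o(1))\,n^{\ell-1}\mathbf 1^\top M^{\ell-1}\mathbf 1$. Since $M$ is symmetric and nonnegative, $\mathbf 1^\top M^{\ell-1}\mathbf 1\ge\|M\|^{\ell-1}$.

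**Second moment.** The nodes and slots shared by $P$ and $P'$ form $k$ disjoint *common segments*, some of which may be single nodes. Each path also has $k-1$ *private segments* joining them. We average over the labels of the interior nodes of all segments, and bound the weights at segment endpoints by 1.

A private segment with $b$ slots, summed over its interior nodes and times, contributes at most $n^{b-1}\mathbf 1^\top M^{b-1}\mathbf 1\le Cn^{b-1}\|M\|^b$.

For a common segment with $a$ slots, expand the product of the second expressions in (4). Only the terms containing all of the $x_e$ or none of them survive the averaging. The result is therefore at most $2(n/s)^a$ in absolute value. After including the weights and summing over all nodes and times, the segment contributes at most $Cn^{a+1}(n\|N\|/s)^a$. Two factors of $n$ are saved overall because $u$ and $v$ are fixed.

Let the common segments have lengths $a_1,\dots,a_k$, with sum $a$. Each arrangement of the segments contributes at most

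$$
C^k\,n^{a+k-2}\Big(\frac{n\|N\|}{s}\Big)^a n^{2(\ell-a)-2(k-1)}\|M\|^{2(\ell-a)}
\le C^km^2n^{2-k}\rho^{a}.
$$

If $k=1$, then $P=P'$ and $a=\ell$, and this is at most $Cm^2$. If $k\ge2$, the private lengths can be chosen in at most $\ell^{2(k-2)}$ ways. The order and directions in which $P'$ visits the middle common segments can be chosen in at most $(2\ell)^{k-2}$ ways. Summing over the $a_j$ and $k$ gives

$$
m^2\sum_{k\ge2}\Big(\frac C{1-\rho}\Big)^k\Big(\frac{2\ell^3}n\Big)^{k-2}=O(m^2).
$$

This proves (3).

**Computation.** We use color-coding (Alon, Yuster, and Zwick 1995). Color the nodes uniformly with $\ell+1$ colors. A path receives distinct colors with probability $\xi\ge e^{-\ell-1}$. The sum of $X_P$ over such paths can be computed in time $2^\ell\,\mathrm{poly}(n)$, by dynamic programming over the set of used colors, the last node and the last time.

Average this sum over $\lceil\xi^{-2}\rceil$ independent colorings and divide by $\xi$. The result $\hat Y_{uv}$ has conditional mean $Y_{uv}$. By (3), $\mathbb E(\hat Y_{uv}-Y_{uv})^2\le Cm^2$.

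**Rounding.** Put $y_1=0$ and $y_v=\hat Y_{1v}$. Then $\mathbb E|\langle y,\sigma(T)\rangle|\ge cnm$ and $\mathbb E\|y\|^2\le Cnm^2$. Let $\bar y=\sqrt n\,y/\|y\|$, with $\bar y=0$ if $y=0$. Cauchy–Schwarz gives $\mathbb E\langle\bar y,\sigma(T)\rangle^2\ge c_1n^2$ for a constant $c_1>0$. Since $|\langle\bar y,\sigma(T)\rangle|\le n$, it follows that $\mathbb E|\langle\bar y,\sigma(T)\rangle|\ge c_1n$.

Clip the entries of $\bar y$ to $[-Q,Q]$, where $Q=2/c_1$. This changes $\bar y$ by at most $n/Q$ in $\ell_1$ norm. Draw independent signs $\hat\sigma_v$ whose means are the clipped entries divided by $Q$. Jensen's inequality gives $\mathbb E|\langle\hat\sigma,\sigma(T)\rangle|\ge c_1^2n/4$. ∎

To prove Theorem 1, apply the lemma without conditioning on the classes. Take $W_i(t,t')=R_i(t,t')=r(t-t')$ and $c_0=\eta_-^L$. Then $M=N$, and $\|M\|\ge\mathbf 1^\top M\mathbf 1/L\to\kappa_{\rm alg}$ as $L\to\infty$. So (2) holds for some $L$ and $\rho<1$. The polynomial $Y_{12}$ has degree $\ell$, and (3) gives $\mathrm{Corr}_\ell\ge c$. ∎

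## B Proof of Theorem 2

Define

$$
q_T=\mathbb E\big(\mathbb E[x_*\mid A]\big)^2,\qquad
q_T^{\rm or}=\mathbb E\big(\mathbb E[x_*\mid A,z]\big)^2 .
$$

Both are nondecreasing in $T$, by stationarity. By exchangeability, every estimate satisfies $\mathbb E\langle\hat\sigma,\sigma(T)\rangle^2\le n+n^2\sqrt{q_T}$. Conversely, independent signs with means $\mathbb E[\sigma_1(T)\sigma_v(T)\mid A]$ satisfy $\mathbb E|\langle\hat\sigma,\sigma(T)\rangle|\ge nq_T$. So weak recovery is possible exactly when $\liminf q_T>0$. The same holds for $q_T^{\rm or}$ when the classes are revealed.

### B.1 Part (a)

Let $M^{\rm or}(t,t')=\sum_k\pi_k\eta_k^{2|t-t'|}$. Choose $L$ so that this $L\times L$ matrix satisfies $s\|M^{\rm or}\|>1$. Condition on $z$ and take $W_i(t,t')=R_i(t,t')=\eta_{z_i}^{|t-t'|}$. Then $M=N\to M^{\rm or}$ in probability, so Lemma 1 gives $\liminf_nq_L^{\rm or}>0$.

We remove the knowledge of $z$ with the redundancy argument of universal prediction (see Merhav and Feder 1998). Order the slots by time, breaking ties in a fixed way. Let $\mathcal F_e$ be generated by the edge indicators preceding $e$, and put

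$$
m_e=\mathbb E[x_e\mid\mathcal F_e],\qquad m'_e=\mathbb E[x_e\mid\mathcal F_e,z].
$$

The conditional probabilities of $A_e=1$ are $p(1+\theta m_e)$ and $p(1+\theta m_e')$. We use the chain rule for mutual information and the inequality $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\ge(a-b)^2/(2\max\{a,b\})$. They give

$$
n\log K\ge\sum_eI(z;A_e\mid\mathcal F_e)
\ge\frac s{4n}\sum_e\mathbb E(m'_e-m_e)^2
=\frac s{4n}\sum_e\big(\mathbb E m_e'^2-\mathbb E m_e^2\big).
$$

Every term is nonnegative, and $\mathbb Em_e^2\le q_T$. Let $e=(\{i,j\},t)$ with $t>L$. Given $z$ and $A_{t-L},\dots,A_{t-1}$, the conditional mean of $x_e$ is $\eta_{z_i}\eta_{z_j}$ times that of $\sigma_i(t-1)\sigma_j(t-1)$. Hence $\mathbb Em_e'^2\ge\eta_-^4q_L^{\rm or}$. There are $(T-L)\binom n2$ such slots, so

$$
q_T\ge\eta_-^4\,q_L^{\rm or}-\frac{16\log K}{s(T-L)}. \tag{5}
$$

This is bounded away from zero once $T$ exceeds a constant.

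### B.2 Part (b)

Fix an integer $R$. By monotonicity we may assume $T>R$. Form a graph on the pairs $(i,t)$. Join $(i,t)$ to $(i,t+1)$ with weight $\eta_{z_i}$, and join $(i,t)$ to $(j,t)$ with weight $\theta$ when $A_t(i,j)=1$. Write $\lambda_{ab}$ for the weight of an edge $ab$. Given $A$ and $z$, the posterior of the labels is proportional to

$$
\prod_{\text{edges }ab}(1+\lambda_{ab}\sigma_a\sigma_b)\prod_{e:\,A_e=0}(1-p-p\theta x_e). \tag{6}
$$

**The local limit.** Let $\mathcal B$ be the ball of radius $R$ around $(1,T)$. Define a random tree $\mathcal T$ as follows. Start with a time line $\{t\le T\}$ of random class, rooted at $T$. From each vertex of each line, draw $\mathrm{Poisson}(d)$ edges of weight $\theta$. Each leads to the vertex with the same time on a new line of independent class. Give the root a uniform label and transmit it across each edge with correlation equal to the weight.

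The ball $\mathcal B$, with its weights and labels, converges in total variation to the first $R$ levels of $\mathcal T$. To see this, call the class and last $R+1$ labels of a node its type. There are finitely many types, their empirical distribution converges, and the edges are independent given the types. In a breadth-first exploration, the new neighbors of $(i,t)$ are therefore asymptotically $\mathrm{Poisson}(d)$ in number, with independent types drawn from the prior tilted by $1+\theta\sigma_i(t)\sigma_j(t)$. This tilt preserves the class distribution, and also the law of the trajectory given its class and its value at $t$. The number of explored nodes is bounded in probability, so with probability $1-o(1)$ no node is found twice and node 2 is not found.

**Reduction to the tree.** Reveal all labels at distance at least $R$ from $(1,T)$. As the remaining labels vary, the logarithm of the second product in (6) varies by

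$$
O\Big(\frac{|\mathcal B|}n\Big(|\mathcal B|+\max_{T-R\le t\le T}\Big|\sum_j\sigma_j(t)\Big|\Big)\Big),
$$

which tends to zero in probability. So the posterior mean of $\sigma_1(T)$ agrees asymptotically with the one computed on the tree. Since $\sigma_2(T)$ is revealed with probability $1-o(1)$,

$$
\limsup_n q_T^{\rm or}\le\mathbb EZ_R^2,
$$

where $Z_R$ is the posterior mean of the root given $\mathcal T$ and the labels at depth $R$.

**The tree bound.** Passing through an edge multiplies a posterior mean by the edge weight. Now take two branches at a vertex, with posterior means $X,Y\in(-1,1)$. Their marginal laws are symmetric, and their joint law has density $1+XY$ with respect to the product of the marginals. The combined posterior mean is $(X+Y)/(1+XY)$. Averaging over signs under the product law, its second moment is

$$
\mathbb E_{\rm prod}\frac{X^2+Y^2-2X^2Y^2}{1-X^2Y^2}\le\mathbb EX^2+\mathbb EY^2 .
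$$

By induction, $\mathbb E[Z_R^2\mid\mathcal T]$ is at most the sum, over the vertices at depth $R$, of the product of squared weights along the path from the root.

Take this sum over all depths, and group the paths by their number $k$ of edges between lines. Its expectation is at most $\sum_{k\ge0}\kappa_{\rm stat}(s\kappa_{\rm stat})^k<\infty$. Therefore $\mathbb EZ_R^2\to0$ as $R\to\infty$. ∎

## C Proof of Theorem 3

### C.1 Preliminaries

We generate the labels as follows. At each time $t\ge2$, node $j$ *refreshes* with probability $1-\eta_{z_j}$. The refreshes cut $\{1,\dots,T\}$ into intervals, called the *spells* of $j$, with a new spell starting at each refresh. Every spell receives an independent uniform sign. Let $\omega$ denote all classes, spells and signs.

For times $t_1\le\dots\le t_m$, the moment $\mathbb E\prod_i\sigma_j(t_i)$ is zero if $m$ is odd. If $m$ is even, it equals

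$$
r\big((t_2-t_1)+(t_4-t_3)+\dots+(t_m-t_{m-1})\big). \tag{7}
$$

Let $f$ have degree at most $D$. We may take it to be multilinear. Define the multilinear polynomial $F(x)=f\big((p+p\theta x_e)_e\big)$, so that $\mathbb E[f(A)\mid\omega]=F(x)$. For a set $\beta$ of slots, $\partial_\beta F$ is the formal mixed derivative, and a superscript $\beta$ denotes a product over $\beta$. Put

$$
\chi_e=\frac{\theta(A_e-pw_e)}{w_e(1-pw_e)},\qquad s'=\frac s{1-2p}.
$$

Given $\omega$, the $\chi_e$ are independent and centered, with $\mathbb E[A_e\chi_e\mid\omega]=p\theta$ and $\mathbb E[\chi_e^2\mid\omega]\le s'/(nw_e)$. In particular $\mathbb E[f\chi^\beta\mid\omega]=\partial_\beta F$.

We will construct functions $h_\beta(\omega)$, not depending on $f$, such that

$$
\mathbb E[x_*F]=\sum_{|\beta|\le D}\mathbb E[h_\beta\,\partial_\beta F]. \tag{8}
$$

Then $\mathbb E[x_*f]=\mathbb E[f\sum_\beta h_\beta\chi^\beta]$. Cauchy–Schwarz and conditional orthogonality give

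$$
\mathrm{Corr}_D^2\le\sum_{|\beta|\le D}\Big(\frac{s'}n\Big)^{|\beta|}\,\mathbb E\frac{h_\beta^2}{w^\beta}. \tag{9}
$$

This is the duality step of Sohn and Wein (2025).

### C.2 Constructing the Certificate

Add a formal slot $*$ joining nodes 1 and 2 at time $T$. View $\beta^+=\beta\cup\{*\}$ as a multigraph on the nodes it touches. Each slot has two *ends*. An end $a$ has a node, a time, and the corresponding label $\sigma_a$. Ends of different slots are regarded as different. Fix a total order on all ends.

We repeatedly rewrite $\mathbb E[x_*F]$ as a sum of terms

$$
\mathbb E\Big[h\prod_{a\text{ open}}\sigma_a\ \partial_\beta F\Big]. \tag{10}
$$

In each term, every end of $\beta^+$ is *open* or *closed*, and some nodes are *visited*. We maintain the following invariant. The function $h$ is a product of:

- constants, and indicators concerning the spells of visited nodes;
- labels of closed ends at visited nodes;
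- factors $w_e$ for slots $e\in\beta$ whose two ends are closed and at visited nodes.

Initially $\beta=\emptyset$, $h=1$, no node is visited, and both ends of $*$ are open. While an open end exists, we apply one of the two steps below. Both use the identity $G(x')=\sum_\gamma(x'-x)^\gamma\partial_\gamma G(x)$ for the multilinear polynomial $G=\partial_\beta F$. Only sets $\gamma$ disjoint from $\beta$ contribute. When a step at node $j$ adds a slot, its end at $j$ is called its *tail* and the other end its *head*.

**Spell step.** Suppose some open end is at a visited node. Let $a$ be the first such end, at node $j$. Split the term according to the spell $J$ of $j$ containing the time of $a$, and multiply $h$ by the indicator that $J$ is a spell of $j$.

If another end of $\beta^+$ at $j$ has its time in $J$, move $\sigma_a$ into $h$ and close $a$.

Otherwise, by the invariant, neither $h$ nor any other open label involves the sign of $J$. Flipping this sign preserves the measure. It negates $\sigma_a$, and it negates $x_e$ for the slots at $j$ with time in $J$. Inside (10) we may therefore replace $\sigma_aG(x)$ by

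$$
\tfrac12\sigma_a\big(G(x)-G(x^{\rm flip})\big)
=\sum_{\gamma\ne\emptyset}(-2)^{|\gamma|-1}\sigma_a\,x^\gamma\,\partial_\gamma G(x),
$$

where $\gamma$ ranges over sets of such slots. In the term for $\gamma$, add $\gamma$ to $\beta$. Close $a$ and the new tails, and move their labels and the constant into $h$. The new heads are open.

**Node step.** Suppose no open end is at a visited node. Take the first open end, at an unvisited node $j$. If $j\notin\{1,2\}$, call the slot $e_j$ of this end the *parent slot* of $j$. Its tail is closed and at a visited node. Let $I$ be the set of ends currently at $j$. All of them are open.

Since $h$ does not involve $j$, we may replace the trajectory $\sigma_j$ in (10) by an independent copy $\sigma_j'$. The integrand then no longer involves $\sigma_j$. If $j\notin\{1,2\}$, multiply it by $w_{e_j}$, evaluated with $\sigma_j$. This factor has conditional mean one, so the expectation is unchanged.

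Now expand $G(x')$ about $x$. For a slot $e=(\{j,k\},t)$ we have $x'_e-x_e=(\sigma'_j(t)-\sigma_j(t))\sigma_k(t)$. Multiplying out gives one term for each pair $S\subseteq\gamma$ of sets of slots at $j$, where $S$ records the factors in which $-\sigma_j(t)$ is chosen. The set $\gamma$ may be empty. Call the ends in $I$ and the tails of $\gamma\setminus S$ *averaged*. Integrating out $\sigma_j'$ produces the constant

$$
\mu_j=\mathbb E\prod_{a\text{ averaged at }j}\sigma_a .
$$

Add $\gamma$ to $\beta$ and mark $j$ visited. Multiply $h$ by $(-1)^{|S|}\mu_jw_{e_j}$, omitting $w_{e_j}$ for $j\in\{1,2\}$. Close the averaged ends. The tails of $S$ and all new heads are open.

Both steps preserve the invariant. We discard terms with $|\beta|>D$ or with some $\mu_j=0$, since they vanish. Each step closes an end and no end is reopened, so the procedure terminates. Call a complete sequence of choices a *run*. Let $h_\beta$ be the sum of the final functions $h$ over all runs ending at $\beta$. Then (8) holds.

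### C.3 Bounding the Coefficients

Consider a run ending at $\beta$. It has the following properties.

1. Every node of $\beta^+$ is visited. The parent slots form a spanning forest with roots 1 and 2, so $\beta^+$ is connected.
2. Each node has a positive even number of averaged ends, because $\mu_j\ne0$. So all degrees are at least two.
3. At a node of degree two, both ends are averaged and no spell step occurs. There $\mu_j=r(t-t')$, where $t,t'$ are the times of the two ends.
4. When the indicators in $h$ equal one, every end that is not averaged shares a spell with another end at its node.

Let $b=|\beta|$, and let $g$ be the cycle rank of $\beta^+$. Then $b,g\ge1$, there are $b+2-g$ nodes, and exactly $g$ slots of $\beta$ are not parent slots. Since $\sum_j(\deg j-2)=2g-2$, at most $6g$ ends lie at nodes of degree three or more.

Call a factor *tame* if, for every $\delta>0$, it is at most $e^{\delta b}C_\delta^g$, with $C_\delta$ independent of $n,T,D$. A product of a fixed number of tame factors is tame. We will use the inequality $\sum_{i\le k}\binom mi\le e^{\delta m}\delta^{-k}$, valid for $0<\delta\le1$.

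At each node, list the ends by time, breaking ties by the fixed order. Join consecutive ends by a *link*. The length $|l|$ of a link is the difference of its two times. A *cover* is a set $\Lambda$ of links that touches every end. Its weight is

$$
\mathrm{wt}(\beta,\Lambda)=\prod_{\substack{l\in\Lambda\text{ at a node}\\ \text{of degree }2}}r(|l|)^2\ \prod_{\substack{l\in\Lambda\text{ at a node}\\ \text{of degree}\ge3}}\eta_+^{|l|}.
$$

**Lemma 2.** *The quantity $\mathbb E[h_\beta^2/w^\beta]$ is at most a tame factor times $\sum_\Lambda\mathrm{wt}(\beta,\Lambda)$, where the sum is over covers.*

*Proof.* The *code* of a run records the set of parent slots, the tail of every other slot, which ends are averaged, and which tails were created in spell steps. The tails of the parent slots are determined by the rooted forest. By property 3, there are at most $\binom bg2^g4^{6g}$ codes, which is tame.

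Given $\beta$, the code and the spells, at most one run has all its indicators equal to one. Indeed, the next end to be processed is always determined by the current state. A node step at $j$ must add exactly the slots with tail at $j$ that the code does not assign to spell steps, and the code determines $S$. A spell step that adds slots occurs at most once per spell, because afterwards the spell contains at least two ends. It must therefore add exactly the spell-step slots with tail in that spell.

Fix a code, and let $H$ be the sum of $h$ over its runs. Let $E_j$ be the event that each non-averaged end at $j$ shares a spell with another end at $j$. Spell steps add at most $6g$ slots in total, so

$$
|H|\le2^{6g}\prod_j\mu_j\mathbf 1_{E_j}\prod_{e\text{ parent}}w_e .
$$

Given the spells, $\prod_{e\text{ parent}}w_e$ has mean one, as is seen by averaging over the non-root leaves of the forest one at a time. The other $g$ slots have $w_e\ge1-\theta$. Therefore

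$$
\mathbb E[H^2/w^\beta]\le C^g\prod_j\mu_j^2\,\mathbb P(E_j). \tag{11}
$$

A node of degree two contributes $r(|l|)^2$, where $l$ is its only link.

Consider a node of degree $m\ge3$. Pair its averaged ends in order, and let $\Lambda_1$ be the set of links lying between the two members of a pair. Then $\Lambda_1$ touches every averaged end, and (7) gives $\mu_j^2\le\mu_j\le\prod_{l\in\Lambda_1}\eta_+^{|l|}$.

On $E_j$, there is a set $\Lambda_2$ of links that touches every non-averaged end and contains no refresh. For a given $\Lambda_2$, this has probability at most $\prod_{l\in\Lambda_2}\eta_+^{|l|}$. A union bound gives

$$
\mu_j^2\,\mathbb P(E_j)\le2^m\max_{\Lambda_2}\prod_{l\in\Lambda_1\cup\Lambda_2}\eta_+^{|l|},
$$

and $\Lambda_1\cup\Lambda_2$ touches every end at $j$. Insert this in (11) and sum over the codes with the triangle inequality in $L^2$. ∎

### C.4 Counting the Terms

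The *diagram* of $(\beta,\Lambda)$ is a graph whose vertices are the $m=2b+2$ ends. Its edges have three colors: slots, *tight* links (those in $\Lambda$), and *loose* links (the others). It is rooted at the end of $*$ at node 1.

The diagram is connected and has cycle rank $g$. Every vertex has degree two or three, so exactly $2g-2$ have degree three. Delete the loose links, and let $\nu$ be the number of resulting *pieces*. Each vertex keeps its slot and at least one tight link. Thus every piece contains a cycle, and $1\le\nu\le g$.

**Lemma 3.** *For given $b\le D$, $g$ and $\nu$, the sum of $\mathrm{wt}(\beta,\Lambda)$ is at most a tame factor times*

$$
n^{b-g}\,\kappa_{\rm alg}^{\,b}\,T^{\nu-1}(4D)^{g-\nu}.
$$

*Proof.* First fix the rooted, colored diagram up to isomorphism. The pair $(\beta,\Lambda)$ is determined by the names of the nodes and the times of the slots. The names other than 1 and 2 can be chosen in at most $n^{b-g}$ ways.

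To sum over the times, take a spanning tree of each piece and bound the weights of all other tight links by one. The time of the root is $T$, and each of the other $\nu-1$ pieces has one free time. Crossing a slot preserves the time. Crossing a tight link contributes at most $\sum_ur(u)^2=\kappa_{\rm alg}$ at a node of degree two, and at most $\sum_u\eta_+^{|u|}$ elsewhere. There are at most $b+1$ links of the first kind and $6g$ of the second. Since $\kappa_{\rm alg}\ge1$, the sum over times is at most $C^g\kappa_{\rm alg}^{\,b}T^{\nu-1}$.

It remains to count the diagrams. Extend the spanning trees of the pieces to a spanning tree of the whole diagram. The diagram is specified by the following data.

*The tree.* It has at most $2g-2$ vertices of degree three, and hence at most $2g$ leaves. A rooted ordered tree is determined by its numbers of children, listed in depth-first order. At most $4g$ entries of this list differ from one, so the number of trees is tame.

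*The colors of the tree.* A vertex of degree two in the diagram has one slot and one tight link. If it is not the root, the color of the edge above it determines the color of the edge below it. This leaves at most $4g$ colors to choose, which is tame. The colored tree determines the vertex sets of the pieces.

*One non-tree edge in each piece.* Such an edge exists because each piece contains a cycle. If the pieces have $m_1,\dots,m_\nu$ vertices, the number of choices, including colors, is at most $\prod_i3m_i^2\le e^{\delta m}(6/\delta^2)^\nu$. This is tame.

*The remaining $g-\nu$ edges.* List them in order of their first endpoints. The first endpoints form a multiset, which can be chosen in at most $\binom{m+g}{g-\nu}$ ways. This is tame, as is the number of colorings. The second endpoints can be chosen in at most $m^{g-\nu}\le(4D)^{g-\nu}$ ways.

Multiplying these bounds proves the lemma. ∎

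### C.5 Completing the Proof

Choose $\delta>0$ with $s\kappa_{\rm alg}e^{2\delta}<1$. For large $n$ we have $s'\kappa_{\rm alg}e^\delta\le e^{-\delta}$. Combining (9) with Lemmas 2 and 3,

$$
\begin{aligned}
\mathrm{Corr}_D^2
&\le\sum_{b\ge1}(s'\kappa_{\rm alg}e^\delta)^b\sum_{g\ge1}\Big(\frac Cn\Big)^g\sum_{\nu=1}^gT^{\nu-1}(4D)^{g-\nu}\\
&\le\frac{C'}n\sum_{g\ge1}\Big(\frac{C(T+4D)}n\Big)^{g-1}.
\end{aligned}
$$

If $T,D\le n/(10C)$, the last series is at most 2. ∎

## D Proof of Theorem 4

Choose $L$ as in Appendix B.1. By continuity, there are $\rho<1$ and $\delta>0$ such that (2) holds whenever $M$ and $N$ are both entrywise within $2\delta$ of $M^{\rm or}$.

**The class estimates.** Given $z$, the product $\sigma_i(t)\sigma_j(t)$ is a symmetric two-state Markov chain with one-step correlation $\eta_{z_i}\eta_{z_j}$. Hence

$$
\mathbb E[S_i\mid z]=Bnp^2\sum_{j\ne i}(1+\theta^2\eta_{z_i}\eta_{z_j})
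=Bd^2\big(1+\theta^2r(1)\eta_{z_i}\big)+o_{\mathbb P}(1).
$$

Given the labels, $S_i$ is a sum of independent Bernoulli variables, with variance at most $4Bd^2$. Its conditional mean is $p^2\sum_{j\ne i}V_j$, where

$$
V_j=\sum_{t=1}^{Bn}w_{(\{i,j\},2t-1)}\,w_{(\{i,j\},2t)} .
$$

Given $z$, the summands of $V_j$ are bounded and have geometrically decaying covariances, so $\operatorname{Var}(V_j\mid z)=O(Bn)$. By the triangle inequality in $L^2$, the standard deviation of $p^2\sum_jV_j$ given $z$ is $O(np^2\sqrt{Bn})=o(1)$.

The target values in step 2 of the algorithm are separated by at least $cB$. Chebyshev's inequality gives $\mathbb P(\hat z_i\ne z_i)\le C/B+o(1)$, with $C$ independent of $B$. Take $B$ large. By Markov's inequality and the law of large numbers, the following both hold with probability at least $1/2$:

- at most $\delta n$ classes are estimated incorrectly;
- $\frac1n\sum_i\eta_{z_i}^{2|t-t'|}$ is within $\delta$ of $M^{\rm or}(t,t')$ for all $t,t'$ in the window.

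On this event, the weights of Algorithm 1 satisfy (2) with $R_i(t,t')=\eta_{z_i}^{|t-t'|}$.

**The final window.** Suppose $T\ge(2B+1)n+L$, so that at least $n$ steps separate the first $2Bn$ snapshots from the window. Condition on $z$ and on these snapshots. The law of the labels and edges in the window is then within total variation distance $n\eta_+^n$ of their law given $z$ alone. Lemma 1 applies on the event above and gives $\mathbb E|\langle\hat\sigma,\sigma(T)\rangle|\ge cn/2-o(n)$. ∎

## E Proof of Proposition 5

Let $z$ now denote the full class paths, and let $r_\zeta$ be the label autocorrelation. Then $0\le r_\zeta(u)\le\eta_+^{|u|}$, and $r_\zeta(u)\to r(u)$ as $\zeta\to0$. By dominated convergence, $s\sum_ur_\zeta(u)^2<1$ for small $\zeta$.

Given $z$, the refreshes are still independent, each with probability at least $1-\eta_+$. Odd moments of a trajectory vanish. Even moments are nonnegative and at most $\eta_+$ raised to the sum of gaps in (7), and the two-point moments are $r_\zeta$. These are the only consequences of (7) used in Appendix C, so that proof applies with $r_\zeta$ in place of $r$.

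For recovery, choose $L$ as in Appendix B.1. Condition on $z$ and take $W_i=R_i$, whose entries are at least $\eta_-^L$. A node changes class within the window with probability at most $L\zeta$. So $M=N$ converges to a matrix that is entrywise within $L\zeta$ of $M^{\rm or}$. Lemma 1 gives $\liminf_nq_L^{\rm or}\ge c$, with $c$ uniform over small $\zeta$.

The entropy of $z$ is at most $n(\log K+T\epsilon_\zeta)$, where

$$
\epsilon_\zeta=-\zeta\log\zeta-(1-\zeta)\log(1-\zeta)+\zeta\log K .
$$

Thus (5) holds with $\log K+T\epsilon_\zeta$ in place of $\log K$. Since $\epsilon_\zeta\to0$ as $\zeta\to0$, its right side is bounded away from zero for small $\zeta$ and all $T$ larger than a constant. ∎
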